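\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\Nest}{\mathrm{Nest}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nested Lookahead: extrapolating slow weights beats every\\
predetermined learning rate schedule on smooth convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent is usually sped up in one of two ways: by scheduling its learning rate, or by adding momentum. The Lookahead optimizer was proposed as a third way, but its general convergence bounds do not distinguish it from a well-chosen learning rate. In this paper, we separate the two on smooth convex losses, provided that the slow weights step size may exceed one. After $N$ exact gradients, the best predetermined learning rate schedule is known to have worst-case error of order $N^{-1.2715\ldots}$. We show that Lookahead loops nested around plain gradient descent attain $O(N^{-1.33})$. The method uses predetermined learning rates, slow step size $8/5$ in every loop, and at most $\frac13\log_2N$ sets of slow weights. With any fixed number $D$ of sets of slow weights, scheduled Lookahead improves on the best learning rate schedule by a factor $\Omega((\log N)^{0.728D})$. A single set therefore already gives an unbounded worst-case speedup.
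\end{abstract}

\section{Introduction}

The two standard ways to speed up gradient descent are now well understood on smooth convex losses. Momentum reduces the error after $N$ gradients from $O(N^{-1})$ to $O(N^{-2})$ \citep{nesterov1983}. A predetermined learning rate schedule reduces it to $O(N^{-p_0})$, where
\[
p_0=\log_2(1+\sqrt2)=1.2715\ldots
\]
is the silver exponent \citep{altschuler2025,grimmer2024}, and no such schedule does better \citep{ye2026,jeong2026}.

\citet{zhang2019} introduced Lookahead as a mechanism distinct from both. It saves a copy of the weights, runs an inner optimizer for $k$ steps, and moves the saved weights by $\alpha$ times the resulting displacement. They observed that this improves on a tuned inner optimizer across many tasks. The general theory has not reflected such an advantage. The bounds for Lookahead and for its nested version are best at $\alpha=1$, where the wrapper does nothing \citep{wang2020,pushkin2021}. This leaves a basic question. Can Lookahead make gradient descent faster than \emph{every} learning rate schedule can?

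In this work, we show that it can, by a polynomial factor. We give a short recursion of Lookahead loops around gradient descent whose error is $O(N^{-1.33})$ on every smooth convex loss with a minimizer (Theorem~\ref{thm:main}). On strongly convex losses with condition number $\kappa$, it needs $O(\kappa^{0.752}\log(1/\varepsilon))$ gradients. The corresponding exponent for learning rate schedules is $0.786\ldots$. We also show that each level of nesting helps: a fixed depth $D$ gains a factor of order $(\log N)^{(2-p_0)D}$ over the silver rate (Theorem~\ref{thm:depth}). The case $D=1$ is the original algorithm, with its hyperparameters allowed to vary over time.

Both theorems concern worst-case rates in unrestricted dimension. They assume exact gradients and a known smoothness constant, and the hyperparameters are chosen in advance from $N$ or $\kappa$. The convex error bound of the first theorem also tolerates polynomially small gradient errors. Our loops use $\alpha>1$, as in recent work on outer optimizers \citep{khaled2025,agarwala2026}, whereas \citet{zhang2019} use $\alpha\le1$. We make no claim for $\alpha\le1$, and our rates do not reach that of Nesterov's method.

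\section{Method}
\label{sec:method}

In this section, we define nested Lookahead and give the rule that sets its hyperparameters. For a differentiable loss $f$ on a Euclidean space and a map $T$ on that space, write
\[
\GD_\gamma(x)=x-\gamma\nabla f(x),\qquad \LA_\alpha(T)(x)=x+\alpha\,(T(x)-x).
\]
Thus $\LA_\alpha(T)$ is one Lookahead loop, with slow weights $x$ and final fast weights $T(x)$.

A \emph{schedule of depth $0$} is a finite composition of gradient steps. A \emph{schedule of depth $D$} is a finite composition of maps $\LA_\alpha(T)$, where each $T$ is a schedule of depth $D-1$. Taking $\alpha=1$ shows that each class contains the previous one. All learning rates and slow step sizes are fixed before any gradient is seen. The \emph{cost} of a schedule is its number of gradient steps. Depth $1$ is the algorithm of \citet{zhang2019} around gradient descent, with time-varying $k$, $\alpha$ and learning rate. Larger depths are time-varying forms of Multilayer Lookahead \citep{pushkin2021}.

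Algorithm~\ref{alg:nest} defines our main schedule. Its parameter $H$ is the effective learning rate of the whole run.

\begin{algorithm}[h]
\caption{Nested Lookahead, $\Nest_H(x)$}
\label{alg:nest}
\begin{algorithmic}
\REQUIRE Weights $x$, effective learning rate $H>0$, smoothness constant $L$
\IF{$H\le 1/L$}
  \STATE \textbf{return} $x-H\nabla f(x)$
\ENDIF
\STATE $\phi\gets\Nest_{H/3}(x)$ \hfill (save the slow weights)
\STATE $\theta\gets\phi-\frac{5H}{48}\nabla f(\phi)$
\STATE $\theta\gets\Nest_{H/16}(\theta)$ \hfill (update the fast weights)
\STATE $\theta\gets\theta-\frac{H}{24}\nabla f(\theta)$
\STATE $\phi\gets\phi+\frac85(\theta-\phi)$ \hfill (slow weights step)
\STATE \textbf{return} $\Nest_{H/3}(\phi)$
\end{algorithmic}
\end{algorithm}

\paragraph{Optimizer state}
Neither the inner optimizer nor any loop has a momentum buffer. A loop rescales its own displacement once, and then discards its saved weights. Two loops are either disjoint or nested. In a momentum method, by contrast, each extrapolation reuses a displacement that contains the previous one.

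\paragraph{Computational complexity}
A schedule of depth $D$ stores at most $D$ extra copies of the weights. In Algorithm~\ref{alg:nest}, only the middle call runs inside a loop, so the depth grows by one each time $H$ grows by a factor of $16$. There is at most one slow step for every two gradients.

\subsection{Choosing the Slow Weights Step Size}

We choose the hyperparameters so that one inequality is preserved. Call a map $T$ an \emph{$h$-flow} for $f$ if, for all $x$ and $u$, the point $w=T(x)$ satisfies
\begin{equation}\label{eq:flow}
h\,\big(f(w)-f(u)\big)+\tfrac12\|w-u\|^2+\tfrac{h^2}{2}\|\nabla f(w)\|^2\le\tfrac12\|x-u\|^2 .
\end{equation}
On a convex loss, gradient flow run for time $h$ has this property \citep{ambrosio2008}. It is a close relative of the $s$-composability of \citet{grimmer2024}, here required at every comparison point $u$.

\begin{lemma}[Flows]\label{lem:flow}
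Let $f$ be convex with $L$-Lipschitz gradient.
\begin{enumerate}
\item[(a)] If $0<h\le1/L$, then $\GD_h$ is an $h$-flow.
\item[(b)] If $T$ is an $h$-flow, $x^*$ minimizes $f$, and $w=T(x)$, then
\[
f(w)-f(x^*)\le\frac{\|x-x^*\|^2}{4h},\qquad \|\nabla f(w)\|\le\frac{\|x-x^*\|}{h}.
\]
If $f$ is also $\mu$-strongly convex, then $(1+\mu h+\mu^2h^2)\|w-x^*\|^2\le\|x-x^*\|^2$.
\end{enumerate}
\end{lemma}

Our task is therefore to build a long flow from few gradients. The next result does this with one Lookahead loop, whatever optimizers produced the shorter flows.

\begin{proposition}[Joining flows with a Lookahead loop]\label{prop:join}
Let $f$ be convex and differentiable, let $H>0$, and let $0<\psi\le\pi/4$. Put
\[
t=\tan(\psi/2),\qquad r=1-\tan\psi,
\]
and let $T$ be a $tH$-flow.
\begin{enumerate}
\item[(a)] Suppose that $\psi<\pi/4$ and that $T'$ is an $r^2H$-flow. Set
\[
\alpha=\frac{1-\sin\psi}{1-\tan\psi},\qquad
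\gamma_1=\frac{rtH}{\cos\psi},\qquad
\gamma_2=\frac{rtH\cos\psi}{\alpha}.
\]
Then $T\circ\LA_\alpha(\GD_{\gamma_2}\circ T'\circ\GD_{\gamma_1})\circ T$ is an $H$-flow.
\item[(b)] Suppose that $\psi=\pi/4$, so that $t=\sqrt2-1$. Then $T\circ\GD_{t^2H}\circ T$ is an $H$-flow.
\end{enumerate}
\end{proposition}

Both proofs are in Appendix~\ref{app:join}. Part (b) is a form of the known silver recursion \citep{altschuler2025,grimmer2024,zhangjiang2024}: doubling the cost multiplies the length of the flow by $1+\sqrt2$.

Part (a) shows where Lookahead gains. For small $r$, the loop contains a flow of relative length $r^2$, yet it increases the ratio $1/t$ by an amount of order $r$. If all three flows are silver schedules, the loop adds a relative cost of order $r^{2/p_0}$. This is much smaller than $r$, since $p_0<2$. The net gain can be collected again at every scale of the recursion.

Algorithm~\ref{alg:nest} is the case $\sin\psi=3/5$, $\cos\psi=4/5$, for which
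\[
t=\tfrac13,\qquad r^2=\tfrac1{16},\qquad \alpha=\tfrac85,\qquad \gamma_1=\tfrac{5H}{48},\qquad\gamma_2=\tfrac{H}{24}.
\]

\section{Convergence Analysis}

\paragraph{Problem definition}
Throughout this section, $f$ is convex, has $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. The initial weights are $x_0$, and $R=\|x_0-x^*\|$. Our baseline is the following lower bound of \citet[Theorem~1.1]{jeong2026}. There is a constant $c_0>0$ such that, for every $N$ and every predetermined sequence of $N$ real learning rates, some such $f$ and some $x_0\ne x^*$ make gradient descent satisfy
\begin{equation}\label{eq:lower}
f(x_N)-f^*\ge c_0\,LR^2N^{-p_0}.
\end{equation}
The dimension may depend on $N$. For nonnegative learning rates, \citet[Theorem~1.1]{ye2026} had earlier proved this with $N^{-p_0-o(1)}$ in place of $N^{-p_0}$. We use these bounds only for comparison.

\subsection{Logarithmic depth}

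\begin{theorem}[Polynomial speedup]\label{thm:main}
Let $q=0.7518\ldots$ solve $2\cdot3^{-q}+16^{-q}=1$, and let $p=1/q=1.3301\ldots$. Given $N\ge1$, set
\[
H=\frac1{16L}\Big(\frac{N+1}{2}\Big)^{p}.
\]
Then $\Nest_H$ has cost at most $N$ and depth at most $\frac13\log_2N$. Its output $w=\Nest_H(x_0)$ satisfies
\[
f(w)-f^*\le\frac{11\,LR^2}{(N+1)^{p}},\qquad\|\nabla f(w)\|\le\frac{41\,LR}{(N+1)^{p}}.
\]
If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, then $\Nest_{1/\mu}$ has cost at most $17\kappa^{q}$, and each application divides the squared distance to $x^*$ by at least $3$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Remarks}
By \eqref{eq:lower}, the worst-case error of every predetermined learning rate schedule exceeds that of nested Lookahead by a factor $\Omega(N^{0.058})$. On strongly convex losses, the best exponent of $\kappa$ for such schedules is $1/p_0=0.786\ldots$ \citep{altschuler2023,liu2026,jeong2026}. Noiseless quadratic models cannot reveal this gap, because Chebyshev learning rates already achieve the optimal $\sqrt\kappa$ there \citep{young1953}. We have not optimized the constants, and the comparison is asymptotic.

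\subsection{Fixed depth}

The original Lookahead keeps one copy of the slow weights. We can limit the number of copies by filling each loop with a shallower schedule. That schedule is less efficient, so we let the loops become relatively shorter as the scale grows.

\begin{theorem}[Speedup at every depth]\label{thm:depth}
For each integer $D\ge1$ there is a constant $C_D$ with the following property. For every $N\ge2$ and $L>0$, there is a schedule of depth $D$ and cost at most $N$, with positive learning rates and slow step sizes $\alpha\ge1$, whose output satisfies
\[
f(w)-f^*\le\frac{C_D\,LR^2}{N^{p_0}(\log N)^{(2-p_0)D}}
\]
for every $f$ and $x_0$ as above.
\end{theorem}

The proof is in Appendix~\ref{app:depth}.

\paragraph{Remarks}
Here $2-p_0=0.728\ldots$. Since \eqref{eq:lower} loses only a constant factor, Theorem~\ref{thm:depth} separates Lookahead from all predetermined learning rate schedules already at $D=1$. Unlike in Algorithm~\ref{alg:nest}, the slow step sizes vary from loop to loop, and the largest grows with $N$. Table~\ref{tab:rates} collects the rates.

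\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Extra state & Worst-case $(f-f^*)/(LR^2)$\\
\midrule
Best constant learning rate & none & $\Theta(N^{-1})$\\
Best predetermined learning rates & none & $\Theta(N^{-p_0})$, $p_0=1.2715\ldots$\\
Lookahead (Theorem~\ref{thm:depth}) & $D$ sets of slow weights & $O(N^{-p_0}(\log N)^{-0.728D})$\\
Lookahead (Theorem~\ref{thm:main}) & $\le\frac13\log_2N$ sets & $O(N^{-1.33})$\\
Nesterov's method & momentum & $\Theta(N^{-2})$\\
\bottomrule
\end{tabular}
\caption{Error after $N$ exact gradients on smooth convex losses.}
\label{tab:rates}
\end{table}

\subsection{Noisy gradients}

Algorithm~\ref{alg:nest} takes many steps longer than $2/L$, so one might expect gradient errors to grow exponentially with $N$. Their effect on the error bound is at most polynomial, even when they are adversarial.

\begin{proposition}[Inexact gradients]\label{prop:noise}
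There is an absolute constant $K$ such that the following holds. Run $\Nest_H$ from $x_0$, with $H$ as in Theorem~\ref{thm:main}, and replace each gradient by any vector within distance $\delta$ of it. Then
\[
f(w)-f^*\le\frac{11\,L\,(R+6N^K\delta/L)^2}{(N+1)^p}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:noise}. The bound holds for each run, so it also applies to mini-batch gradients with mean squared error at most $\sigma^2/B$. The largest error $\delta$ in a run then satisfies $\mathbb E\,\delta^2\le N\sigma^2/B$. Hence a batch size $B\ge36N^{2K+1}\sigma^2/(LR)^2$ gives $\mathbb Ef(w)-f^*\le44LR^2/(N+1)^p$. This is a gain in sequential steps at large batch size. We do not claim a gain in the number of samples.

\section{Related work}

Lookahead is due to \citet{zhang2019}, who analyzed it on noisy and deterministic quadratics. \citet{wang2020} proved convergence to stationary points of smooth losses. \citet{pushkin2021} introduced nesting, and noted that their bound does not capture an improvement over SGD. Closest to our question, \citet{agarwala2026} showed in a high-dimensional quadratic model that Lookahead with $\alpha>1$ can converge faster than SGD with its best constant learning rate. Our comparison covers all smooth convex losses and all predetermined schedules, and it changes the exponent. SlowMo \citep{slowmo}, DiLoCo \citep{diloco} and SNOO \citep{snoo} add momentum to the outer loop, and \citet{khaled2025} prove accelerated rates for outer Nesterov momentum. Our loops carry no such state.

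The silver schedule is due to \citet{altschuler2023,altschuler2025}. \citet{grimmer2024} and \citet{zhangjiang2024} developed rules that join two schedules with one long step while preserving an inequality like \eqref{eq:flow}. We take this strategy from them. Lower bounds for schedules beyond the classical $N^{-2}$ began with \citet{ma2026} and reached the silver rate in \citep{ye2026,liu2026,jeong2026}. Two recent preprints pass the silver exponent by giving up predetermined steps. One uses adaptive steps and obtains the exponent $51/40$ \citep{adaptive2026}, and the other uses random steps \citep{random2027}. In contrast, our hyperparameters are deterministic and fixed in advance, and the gain comes from the slow weights.

The coefficients in Proposition~\ref{prop:join} were suggested by the lemniscate acceleration of \citet{kim2026}, a momentum method for reducing the gradient norm. The lengths $(h_1,h_2,h_3)=(t,r^2,t)$ satisfy a weighted form of their recurrence, namely $(\rho_{i-1}-\rho_i)^2=h_i\rho_{i-1}(1-\rho_i^2)$ with $(\rho_0,\dots,\rho_3)=(1,\frac{1-t}{1+t},t,0)$. What we add is that arbitrary flows can replace single gradient steps, that the result is again a flow, and that the case of three flows is exactly one Lookahead loop. Together these facts make the recursion possible. Our proof is a nonnegative combination of valid inequalities, in the style of performance estimation \citep{drori2014}.

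\section{Conclusion}

We have shown that Lookahead with extrapolating slow weights achieves worst-case rates on smooth convex losses that no predetermined learning rate schedule can match. One set of slow weights gains an unbounded factor, and logarithmically many sets improve the exponent from $1.27$ to $1.33$. We do not claim that $1.33$ is optimal. The best exponent for nested Lookahead remains open, as does the question of whether any unbounded gain is possible with $\alpha\le1$.

\appendix

\section{Flows and the Lookahead loop}
\label{app:join}

Here we prove Lemma~\ref{lem:flow} and Proposition~\ref{prop:join}. Let $Q_h(x,w;u)$ be the right side of \eqref{eq:flow} minus its left side. With $v=(x-w)/h$ and $g=\nabla f(w)$, expanding $\|x-u\|^2$ gives
\begin{equation}\label{eq:V}
\frac{Q_h(x,w;u)}{h}=f(u)-f(w)-\ip{v}{u-w}+\frac h2\big(\|v\|^2-\|g\|^2\big).
\end{equation}

\subsection{Basic properties of flows}

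\begin{proof}[Proof of Lemma~\ref{lem:flow}]
(a) Here $v=\nabla f(x)$. The standard inequality for smooth convex functions \citep[Theorem~2.1.5]{nesterov2004} and $h\le1/L$ give
\[
f(x)\ge f(w)+h\ip gv+\tfrac1{2L}\|v-g\|^2\ge f(w)+\tfrac h2\big(\|v\|^2+\|g\|^2\big).
\]
Convexity gives $f(u)\ge f(x)+\ip v{u-w}-h\|v\|^2$. Adding the two inequalities shows that \eqref{eq:V} is nonnegative.

(b) Take $u=x^*$ in \eqref{eq:flow}. All three terms on the left are nonnegative, which gives the gradient bound. The last two sum to at least $h\ip g{w-x^*}\ge h(f(w)-f(x^*))$, which gives the bound on the loss. Under strong convexity, substitute $f(w)-f(x^*)\ge\frac\mu2\|w-x^*\|^2$ and $\|g\|\ge\mu\|w-x^*\|$ into \eqref{eq:flow}.
\end{proof}

\subsection{Joining flows}

\begin{proof}[Proof of Proposition~\ref{prop:join}]
Replacing $f$ by $Hf$ divides all learning rates and flow lengths by $H$, so we may assume that $H=1$. Write $s=\sin\psi$ and $c=\cos\psi$. We will use
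\begin{equation}\label{eq:trig}
t=\frac{1-c}{s}=\frac{s}{1+c},\qquad t+\frac cs=\frac1s=\frac1t-\frac cs,\qquad r+\frac sc=1.
\end{equation}

\paragraph{Notation}
In case (a), let $x_i$ and $w_i$ be the input and output of the $i$th flow, for $i=1,2,3$. The lengths are $(h_1,h_2,h_3)=(t,r^2,t)$. Put $v_i=(x_i-w_i)/h_i$ and $g_i=\nabla f(w_i)$. The loop sets
\begin{equation}\label{eq:loop}
x_2=w_1-\gamma_1g_1,\qquad x_3=w_1+\alpha(w_2-\gamma_2g_2-w_1).
\end{equation}
Define the vectors
\[
a=\tfrac tc\,g_1,\qquad m=rv_2,\qquad b=rg_2,\qquad d=a+m.
\]
Since $\alpha r=1-s$ and $\alpha\gamma_2=rtc$, equation \eqref{eq:loop} gives
\begin{equation}\label{eq:geometry}
w_1-w_2=rd,\qquad w_1-x_3=(1-s)d+tc\,b.
\end{equation}
For every point $z$, the flow property and convexity give
\begin{align*}
V_i(z)&:=f(z)-f(w_i)-\ip{v_i}{z-w_i}+\tfrac{h_i}2\big(\|v_i\|^2-\|g_i\|^2\big)\ge0,\\
G_i(z)&:=f(z)-f(w_i)-\ip{g_i}{z-w_i}\ge0.
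\end{align*}
Fix $u$, and consider the sums
\begin{align*}
\Sigma_1&=tV_1(u)+\tfrac{t(1-s)}{c}G_1(u)+\tfrac{ts}{c}G_1(w_3),\\
\Sigma_2&=r(1-s)V_2(u)+rsV_2(w_3)+\big(\tfrac sc-s^2\big)V_2(w_1)\\
&\qquad+rtc\,G_2(u)+\tfrac{rc^2}{s}G_2(w_3)+s^2G_2(w_1),\\
\Sigma_3&=tV_3(u)+\tfrac csV_3(w_3)+\tfrac csV_3(w_2).
\end{align*}
All weights are nonnegative, so each $\Sigma_i\ge0$.

In case (b), we have $r=0$. We number the two flows $1$ and $3$, and put $x_2=w_2=w_1$, $h_2=0$ and $v_2=0$. Then \eqref{eq:geometry} still holds, because $(1-s)/c=t$ at $\psi=\pi/4$. Also $\Sigma_1,\Sigma_3\ge0$ and $\Sigma_2=0$. The rest of the proof covers both cases.

We claim that
\begin{equation}\label{eq:identity}
\Sigma_1+\Sigma_2+\Sigma_3=f(u)-f(w_3)-\ip{x_1-w_3}{u-w_3}+\tfrac12\|x_1-w_3\|^2-\tfrac12\|g_3\|^2 .
\end{equation}
By \eqref{eq:V}, the right side is $Q_1(x_1,w_3;u)$, so the claim proves the proposition. Translate so that $w_3=0$. We check the function values, then the terms linear in $u$, and then the remaining terms.

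\paragraph{Function values}
The coefficient of $f(w_1)$ on the left is $-t-\frac tc+\frac sc=0$.

The weights of the $V_2$ terms sum to $r+\frac sc-s^2=c^2$. Those of the $G_2$ terms sum to $rc(t+\frac cs)+s^2=\frac{rc}s+s^2$. The coefficient of $f(w_2)$ is therefore $-1-\frac{rc}{s}+\frac cs=0$.

Using $rc=c-s$, the coefficient of $f(u)$ is
\begin{align*}
t\Big(2+\frac{1-s}{c}+c-s\Big)+r(1-s)
&=\frac{t(1+c)(1+c-s)}{c}+r(1-s)\\
&=s+(1-s)\Big(\frac sc+r\Big)=1.
\end{align*}
In each $V_i$ and $G_i$, the coefficients of the function values sum to zero. Hence the coefficient of $f(w_3)$ is $-1$.

\paragraph{Terms linear in $u$}
These add up to $-\ip{tv_1+(1-s)d+tc\,b+tv_3}{u}$. Since $tv_1=x_1-w_1$ and $tv_3=x_3$, equation \eqref{eq:geometry} shows that this equals $-\ip{x_1}{u}$.

\paragraph{Remaining terms}
Let $E_i$ be what remains of $\Sigma_i$ after removing the function values and the terms linear in $u$. We must show that $E_1+E_2+E_3=\frac12\|x_1\|^2-\frac12\|g_3\|^2$. From the definitions, and using $t(t+2c/s)=1$ in the last line,
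\begin{align*}
E_1&=\tfrac12\|x_1\|^2-\tfrac12\|w_1\|^2+\ip a{w_1}-\tfrac{c^2}2\|a\|^2,\\
E_2&=\ip{m+\tfrac csb}{w_2}-\big(\tfrac sc-s^2\big)\ip md-s^2\ip bd+\tfrac{c^2}2\big(\|m\|^2-\|b\|^2\big),\\
E_3&=-\tfrac cs\ip{v_3}{w_2}+\tfrac12\|v_3\|^2-\tfrac12\|g_3\|^2 .
\end{align*}
We have $1-s-r=ts^2/c$. Thus \eqref{eq:geometry} gives $v_3=w_2/t-y$, where $y=\frac{s^2}{c}d+cb$. By \eqref{eq:trig},
\[
E_3=\tfrac12\|w_2\|^2-\tfrac1s\ip y{w_2}+\tfrac12\|y\|^2-\tfrac12\|g_3\|^2 .
\]
Now substitute $w_1=w_2+rd$ and $m=d-a$. The terms in $\|w_2\|^2$ cancel between $E_1$ and $E_3$. The vector paired with $w_2$ is
\[
-rd+a+m+\tfrac csb-\tfrac1sy=\big(1-r-\tfrac sc\big)d=0.
\]
Apart from $\frac12\|x_1\|^2-\frac12\|g_3\|^2$, what is left is a quadratic form in $a,b,d$. It has no term in $\ip ab$, and its other coefficients are
\begin{align*}
\|a\|^2&:\quad -\tfrac{c^2}2+\tfrac{c^2}2=0,\\
\|b\|^2&:\quad -\tfrac{c^2}2+\tfrac{c^2}2=0,\\
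\ip bd&:\quad -s^2+s^2=0,\\
\ip ad&:\quad r+\tfrac sc-s^2-c^2=0,\\
\|d\|^2&:\quad -\Big(\frac{r^2}2+\frac sc\Big)+\Big(s^2+\frac{c^2}2+\frac{s^4}{2c^2}\Big)=-\frac1{2c^2}+\frac1{2c^2}=0.
\end{align*}
This proves \eqref{eq:identity}.
\end{proof}

\section{Convergence rates}

Here we prove Theorems~\ref{thm:main} and~\ref{thm:depth}. By replacing $f$ with $f/L$, we assume that $L=1$. Define the \emph{size} of a schedule to be its cost plus one. If $T$ and $T'$ have sizes $n$ and $n'$, then the schedule in Proposition~\ref{prop:join}(a) has size $2n+n'$, and the one in (b) has size $2n$. If $T$ has depth $D$ and $T'$ has depth $D-1$, then the schedule in (a) has depth $D$.

\subsection{Logarithmic depth}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $z\mapsto2\cdot3^{-z}+16^{-z}$ is decreasing. It equals $1.0023\ldots$ at $z=3/4$ and $0.99992\ldots$ at $z=1/1.33$. Hence $1.33<p<4/3$.

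By Lemma~\ref{lem:flow}(a), Proposition~\ref{prop:join}(a) with $\sin\psi=3/5$, and induction on the recursion, $\Nest_H$ is an $H$-flow for every $H>0$.

Its size satisfies $n(H)=2$ for $H\le1$, and $n(H)=2n(H/3)+n(H/16)$ for $H>1$. We claim that
\begin{equation}\label{eq:size}
n(H)\le2(16H)^q\qquad\text{for all }H\ge\tfrac1{16}.
\end{equation}
This is clear for $H\le1$. For $H>1$, both $H/3$ and $H/16$ exceed $1/16$, so induction gives $n(H)\le2(16H)^q(2\cdot3^{-q}+16^{-q})=2(16H)^q$. In the same way, the depth is at most $\max\{0,\lceil\log_{16}H\rceil\}$, which is at most $\log_{16}(16H)$ for $H\ge1/16$.

Now let $16H=((N+1)/2)^p\ge1$. By \eqref{eq:size}, the cost is at most $N$. The depth is at most $\frac p4\log_2\frac{N+1}2\le\frac13\log_2N$. The error bounds follow from Lemma~\ref{lem:flow}(b), since $4\cdot2^{4/3}<11$ and $16\cdot2^{4/3}<41$.

In the strongly convex case, $H=1/\mu=\kappa$. The cost is at most $2\cdot16^q\kappa^q\le17\kappa^q$, and $1+\mu H+\mu^2H^2=3$.
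\end{proof}

\subsection{Fixed depth}
\label{app:depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Put $\rho=1+\sqrt2$, $q_0=1/p_0$ and $\nu=2q_0-1>0$, so that $\rho^{q_0}=2$. Below, $C$ denotes a constant that depends only on $D$ and may change between lines. We consider only schedules with positive learning rates and $\alpha\ge1$. The constructions in Proposition~\ref{prop:join} preserve this class, because $\sin\psi<\tan\psi$.

Let $n_D(H)$ be the least size of such a schedule of depth $D$ that is an $H$-flow for every convex $f$ with $1$-Lipschitz gradient. This function is nondecreasing in $H$. Indeed, multiplying all learning rates by $\lambda\in(0,1]$ is the same as running the schedule on $\lambda f$, and an $H$-flow for $\lambda f$ is a $\lambda H$-flow for $f$.

Let $A_j=\rho^jj^D$ for $j\ge1$. We prove by induction on $D\ge0$ that
\begin{equation}\label{eq:grid}
n_D(A_j)\le C\,2^jj^{D(1-q_0)}\qquad\text{for all }j\ge1.
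\end{equation}
The right side equals $CA_j^{q_0}j^{-D\nu}$. The ratios $A_{j+1}/A_j$ are bounded, and $1+\log A_j\le Cj$. By monotonicity, \eqref{eq:grid} therefore implies
\begin{equation}\label{eq:allH}
n_D(H)\le C\,H^{q_0}(1+\log H)^{-D\nu}\qquad\text{for all }H\ge1.
\end{equation}

For $D=0$, Lemma~\ref{lem:flow}(a) gives $n_0(1)\le2$, and Proposition~\ref{prop:join}(b) gives $n_0(\rho H)\le2n_0(H)$. This proves \eqref{eq:grid}.

Let $D\ge1$. We apply Proposition~\ref{prop:join}(a) with $H=A_{j+1}$ and
\[
t=t_j=A_j/A_{j+1}=\rho^{-1}(1+1/j)^{-D}.
\]
This is allowed because $0<t_j<\rho^{-1}=\tan(\pi/8)$. The function $r=1-2t/(1-t^2)$ is Lipschitz on $[0,\rho^{-1}]$ and vanishes at $\rho^{-1}$. Since $\rho^{-1}-t_j\le D/j$, its value at $t_j$ satisfies $r_j\le C/j$. The middle flow thus has length
\[
r_j^2A_{j+1}\le B_j:=C\rho^jj^{D-2}.
\]
We take this constant large enough that $B_j\ge\rho^{j/2}$ for all $j\ge1$. Then \eqref{eq:allH} at depth $D-1$ gives
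\[
n_{D-1}(B_j)\le C\,2^jj^{(D-2)q_0-(D-1)\nu}=C\,2^jj^{D(1-q_0)-1}.
\]
Since $n_D(A_{j+1})\le2n_D(A_j)+n_{D-1}(B_j)$, we obtain
\[
\frac{n_D(A_{j+1})}{2^{j+1}}\le\frac{n_D(A_j)}{2^j}+Cj^{D(1-q_0)-1}.
\]
We have $n_D(A_1)\le n_0(\rho)\le4$ and $D(1-q_0)>0$. Summing over $j$ proves \eqref{eq:grid}.

Finally, for large $N$, choose the largest $j$ for which the right side of \eqref{eq:grid} is at most $N+1$. By maximality, $N\le C2^jj^{D(1-q_0)}$, and in particular $\log N\le Cj$. Hence
\[
A_j=\big(2^jj^{D(1-q_0)}\big)^{p_0}\,j^{D(2-p_0)}\ge C^{-1}N^{p_0}(\log N)^{D(2-p_0)}.
\]
Lemma~\ref{lem:flow}(b) gives the stated bound. For the finitely many remaining values of $N$, use $\GD_1$ and enlarge $C_D$.
\end{proof}

\section{Noisy gradients}
\label{app:noise}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Assume that $L=1$ and $x^*=0$. Call a pair $(x,w)$ \emph{$\varepsilon$-accurate for length $h$} if
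\[
Q_h(x,w;u)\ge-\varepsilon\,(\|x\|+\|u\|+\varepsilon)\qquad\text{for all }u.
\]
Taking $u=0$ and arguing as in Lemma~\ref{lem:flow}(b) gives
\begin{equation}\label{eq:apriori}
\max\{\|w\|,\,h\|\nabla f(w)\|\}\le\|x\|+2\varepsilon,\qquad f(w)-f^*\le\frac{(\|x\|+2\varepsilon)^2}{4h}.
\end{equation}
Moreover, if $\|x'-x\|\le\eta$, then $(x',w)$ is $(\varepsilon+\eta)$-accurate. This follows from $\|x\|\le\|x'\|+\eta$ and $\frac12\|x-u\|^2\le\frac12\|x'-u\|^2+\eta\|x'-u\|+\frac12\eta^2$.

We show by induction on $j\ge0$ that the input and output of every call with $H\le3^j$ form a $3M^j\delta$-accurate pair for length $H$. Here $M\ge3$ is an absolute constant.

For $j=0$, the output lies within $\delta$ of $\bar w=\GD_H(x)$. Lemma~\ref{lem:flow}(a) gives $Q_H(x,\bar w;u)\ge0$ for all $u$, and hence $\|\nabla f(\bar w)\|\le\|\bar w\|\le\|x\|$. Moving $\bar w$ by at most $\delta$ increases each of the three terms on the left of \eqref{eq:flow} by at most $\delta(\|x\|+\|u\|+\delta)$. The pair is therefore $3\delta$-accurate.

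Now let $j\ge1$ and $1<H\le3^j$. Put $\varepsilon=3M^{j-1}\delta$, so that $\varepsilon\ge H\delta$. By induction, the three recursive calls are $\varepsilon$-accurate. Let $x_1$ be the input, and let $w_1,w_2,w_3$ be the actual outputs of these calls. Define $x_2$ and $x_3$ from them by \eqref{eq:loop}, with exact gradients. These two points lie within $H\delta$ of the actual inputs of the second and third calls. Thus each pair $(x_i,w_i)$ is $2\varepsilon$-accurate for its length.

Applying \eqref{eq:apriori} and \eqref{eq:loop} in turn bounds the norms of
\[
w_1,\quad H\nabla f(w_1),\quad x_2,\quad w_2,\quad H\nabla f(w_2),\quad x_3,\quad w_3
\]
by an absolute constant times $\|x_1\|+\varepsilon$.

Identity \eqref{eq:identity} used only \eqref{eq:loop} and the definitions, so it holds for these points and the loss $Hf$. It expresses $Q_H(x_1,w_3;u)$ as a sum of two kinds of terms. The first kind are the convexity terms, which are nonnegative. The second kind are the slacks $Q(x_i,w_i;z)$ of the three pairs at points $z\in\{u,w_1,w_2,w_3\}$, multiplied by nonnegative absolute constants. By the bounds above, each such slack is at least $-C\varepsilon(\|x_1\|+\|u\|+\varepsilon)$ for an absolute constant $C$. Hence $(x_1,w_3)$ is $M\varepsilon$-accurate for a large enough absolute constant $M$. This completes the induction.

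For $H$ as in Theorem~\ref{thm:main}, we have $H\le N^2/16$, so we may take $j\le2\log_3N$. The whole run is then $3N^K\delta$-accurate with $K=2\log_3M$. The second bound in \eqref{eq:apriori} finishes the proof.
\end{proof}

\end{document}
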